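# A Short Proof of the Peters–Elkind Hardness Theorems for Hedonic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peters and Elkind showed that deciding whether the core is non-empty is NP-hard for every class of hedonic games that can efficiently express arbitrary rankings of up to three mutual friends, together with a mild aversion to enemies. We give a short, self-contained proof. It reduces from ordinary 3SAT, has no variable gadgets, and rests on three brief lemmas. It also covers strong individual stability and strong Nash stability, the latter without the extra hypothesis used originally. Two local changes to the construction yield their two theorems on strict rankings. In the one that assumes conditions on triples, three friends per agent suffice in place of four.

## 1 Introduction

In a hedonic game [Drèze and Greenberg, 1980; Banerjee et al., 2001; Bogomolnaia and Jackson, 2002], agents split into coalitions, and each agent cares only about who is in her own. Such a game may have no stable partition, and for most succinct representations it is hard to tell whether it has one.

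Peters and Elkind [2015] found a common explanation for many of these hardness results. Their main theorem concerns the core. It assumes only that agents can rank pairs freely and that they dislike certain coalitions containing enemies. All other preferences are unspecified. For example, an agent who is with three friends may be happy to accept any number of enemies. A reduction has to work however these preferences are filled in.

This difficulty is absent from the special case of stable roommates with ties. That problem was proved hard by Ronn [1990] and, more simply, by Irving and Manlove [2002]. Cseh, Irving and Manlove [2019] give a reduction with variable and clause gadgets for lists of length three. For the general theorem, the only proof we know is the original one. It adapts Ronn's reduction and controls large coalitions by a case analysis over the types of agents.

In this paper, we replace that analysis by three observations.

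1. A satisfying assignment can be encoded as a *perfect* matching. One graph-theoretic lemma then excludes all deviations into coalitions of three or more agents.
2. In any remaining deviation, each deviator forces another agent, further along the gadgets, to deviate. This cannot go on forever.
3. In any stable partition, an odd cycle forces one path in each clause gadget to be paired off in a prescribed way. A single edge between two such paths keeps complementary literals apart, so variables need no gadgets.

The same construction handles the other two theorems of Peters and Elkind. Table 1 compares the two treatments.

| | Peters and Elkind | This paper |
|---|---|---|
| Source problem | 3SAT, each literal occurring twice | 3SAT |
| Gadgets | clauses and variables | clauses |
| Lemmas for Theorem 1 | 7 | 3 |
| Extra hypothesis for SNS in Theorem 1 | {1-1}-toxicity | none |
| Friends per agent in Theorem 3 | 4 | 3 |
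| Weak {3-3}-toxicity in Theorem 3 | assumed | not assumed |

*Table 1: The two proofs. Terms are defined in Sections 2 and 3.*

Several ingredients are borrowed. Choosing one literal per clause subject to pairwise conflicts is the scheme of Karp's [1972] reduction to CLIQUE. The instability of odd preference cycles goes back to Gale and Shapley [1962]. From Peters and Elkind we take the nine-cycle with three exits, and the observation that agents who lose from a deviation cannot be newly brought together. The appendices also use their girth-eight argument, their stalker agent, and their simulation of a tie by two triangles. The only result we use without proof is the NP-hardness of 3SAT.

## 2 Preliminaries

A *hedonic game* consists of a finite set $N$ of agents and, for each $i\in N$, a complete and transitive relation $\succcurlyeq_i$ on the coalitions containing $i$. Its strict part is $\succ_i$, and "prefers" always means "strictly prefers". The coalition of $i$ in a partition $\pi$ is $\pi(i)$.

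A partition is *individually rational* (IR) if nobody prefers being alone. It is *Nash stable* (NS) if nobody gains by moving to another of its coalitions or to a new singleton. It is *individually stable* (IS) if every profitable move of this kind harms a member of the coalition joined.

A partition is in the *core* (CR) if there is no non-empty coalition that all its members prefer to their current ones. It is in the *strict core* (SCR) if there is no coalition in which some member gains and none loses.

Three further notions are due to Karakaya [2011] and Aziz and Brandl [2012]. A non-empty set $H$ can *reach* $\pi'$ from $\pi$ if any two agents outside $H$ are together in $\pi'$ exactly when they are together in $\pi$. The partition $\pi$ is

- *strongly Nash stable* (SNS) if no $H$ can reach a partition in which all members of $H$ gain;
- *strongly individually stable* (SIS) if no $H$ can do so without harming someone in the new coalition of a member of $H$;
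- *strictly strongly Nash stable* (SSNS) if no $H$ can reach a partition in which some member of $H$ gains and no member of $H$ loses.

We use the implications

$$\text{SSNS}\Rightarrow\text{SNS}\Rightarrow\text{SIS}\Rightarrow\text{CR},\qquad \text{SCR}\Rightarrow\text{SIS},\qquad \text{NS}\Rightarrow\text{IS}\Rightarrow\text{IR}.$$

For SIS ⇒ CR, note that a coalition violating CR violates SIS by splitting off. For SCR ⇒ SIS, note that in a violation of SIS, the new coalition of any deviator violates SCR. The others are immediate.

## 3 Properties of Preferences

The following notions are those of Peters and Elkind. Each agent $i$ has a complete and transitive ordering $\ge_i$ of $N$. Her *friends* are the agents in $F_i=\{j\ne i: j\ge_i i\}$, and the other agents $j\neq i$ are her *enemies*. A collection of orderings is *strict* if it has no ties. It is *mutual* if friendship is symmetric, in which case it defines an undirected *friendship graph*.

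A game has one of the following properties if the stated condition holds for every agent $i$.

*Consistent on pairs.* For $j,k\in F_i\cup\{i\}$, we have $\{i,j\}\succcurlyeq_i\{i,k\}$ exactly when $j\ge_i k$.

*{a-b}-toxic.* We have $\{i\}\succcurlyeq_i S$ whenever $i$ has exactly $a$ friends and at least $b$ enemies in $S$. The *strict* version requires $\{i\}\succ_i S$ for these $S$. The *weak* version requires $\{i,j\}\succ_i S$ for all $j\in F_i$. A list such as {1-1, 2-2} imposes each listed condition.

The next three properties are needed only for Theorem 3.

*Monotone on triangles.* Friends $j\ge_i j'>_i k>_i k'$ satisfy $\{i,j,k\}\succ_i\{i,j',k'\}$.

*Triangle-appreciating.* Consecutively ranked friends $j>_i k>_i\ell$ satisfy $\{i,j,\ell\}\succ_i\{i,j\}$.

*Intolerant in triangles.* For distinct friends $j,k$, adding one or more enemies to $\{i,j,k\}$ makes $i$ strictly worse off.

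## 4 Hardness Results

Let $\mathcal C$ be a *polynomially representable* class of games. This means that each game has an encoding that lists $N$, has size polynomial in $|N|$, and allows coalitions to be compared in polynomial time. The problem $\alpha$-EXISTENCE asks whether a given game in $\mathcal C$ has an $\alpha$-stable partition.

We say that $\mathcal C$ *provides* games with certain properties for a family of collections of orderings if, given any collection in the family, we can construct in polynomial time a game in $\mathcal C$ that has these properties with respect to it. These are the computational conventions of the original paper.

**Theorem 1.** *Suppose that, for mutual orderings with at most three friends per agent, $\mathcal C$ provides games that are consistent on pairs, {0-1}-toxic, and weakly {1-1, 2-2}-toxic. Then CR-, SIS- and SNS-EXISTENCE are NP-hard for $\mathcal C$.*

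This contains Theorem 1 and Remark 1 of Peters and Elkind, who additionally assume {1-1}-toxicity for SNS. The next statement is their Theorem 2.

**Theorem 2.** *Suppose that, for strict mutual orderings with at most three friends per agent, $\mathcal C$ provides games that are consistent on pairs and strictly {0-1, 1-1, 2-5}-toxic. Then NS- and IS-EXISTENCE are NP-complete for $\mathcal C$.*

The last statement gives the conclusions of their Theorem 3 and Remark 2 under weaker hypotheses.

**Theorem 3.** *Suppose that, for strict mutual orderings with at most three friends per agent, $\mathcal C$ provides games that are consistent on pairs, {0-1}-toxic, weakly {1-1, 2-2}-toxic, monotone on triangles, triangle-appreciating, and intolerant in triangles. Then CR-, SCR- and SIS-EXISTENCE are NP-hard for $\mathcal C$. If these games are also weakly {2-1}-toxic, then SNS- and SSNS-EXISTENCE are NP-hard too.*

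## 5 The Reductions

This section proves Theorem 1 in full. The changes needed for Theorems 2 and 3 are in Appendices A and B.

Let $\varphi$ be a formula with three literal occurrences per clause. We may assume that no clause contains complementary literals. A *conflict* is an unordered pair of complementary occurrences. Number the conflicts $1,\dots,m$ and put $L=2m+4$.

The friendship graph has one gadget for each clause (Figure 1), consisting of

- a *ring*, which is a cycle $c_0,\dots,c_8$ with indices modulo 9;
- a *sink* $z$;
- three *tails*, one per occurrence, each of which is a path $t_1,\dots,t_L$.

The three agents $t_1$ are joined to the *gates* $c_0,c_3,c_6$, one to each. The three agents $t_L$ are joined to $z$. Finally, for the $r$-th conflict we add an edge, called a *link*, between the agents $t_{2r+1}$ of its two tails.

```
  +--> c0 --- t1 -> t2 -> t3 -> ... -> tL ---+
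  |    | via c1, c2                          |
  |    v                                     v
  |    c3 --- t1 -> t2 -> t3 -> ... -> tL -> z
  |    | via c4, c5                          ^
  |    v                                     |
  +--- c6 --- t1 -> t2 -> t3 -> ... -> tL ---+
 via c7, c8
```
*Figure 1: A clause gadget. Arrows point to successors. Links to other gadgets can attach only at $t_3,t_5,\dots,t_{L-3}$.*

The *successor* and *predecessor* of $c_p$ are $c_{p+1}$ and $c_{p-1}$. Those of $t_p$ are $t_{p+1}$ and $t_{p-1}$, where $t_0$ means the gate and $t_{L+1}$ the sink. A sink is indifferent among her three friends. Every other agent uses the ranking

$$\text{successor}\;>\;\text{third friend (if any)}\;>\;\text{predecessor}.$$

Each agent ranks her friends strictly above herself, and her enemies below herself in any strict order. The reduction outputs the game that $\mathcal C$ provides for these orderings. This takes polynomial time.

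The graph has maximum degree 3, and it has no cycle of length less than 6. Indeed, a cycle without links is a ring or contains two whole tails, so it has length at least 9. Any other cycle uses at least two links, with at least two edges between consecutive links. The graph also has the following property.

**(P)** Every agent of degree 3 lies on an induced path whose two ends have degree 2 in the graph.

Here the agent and two of her neighbours already form such a path.

Call $i$ *sad* in a coalition $S\ni i$ if she has no friend in $S$, or has exactly one and $|S|\ge3$, or has exactly two and $|S|\ge5$. She is sad in a partition if she is sad in her coalition. Consistency on pairs and the toxicity assumptions give:

$$\text{a sad agent prefers every pair with a friend to her coalition.}\tag{1}$$

### Satisfiable ⇒ Stable

**Lemma 1.** *Let the friendship graph have maximum degree 3 and satisfy (P). If $|S|\ge3$ and the sad members of $S$ are pairwise friends, then $|S|\le4$ and $S$ contains a cycle.*

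*Proof.* Suppose that $|S|\ge5$. Then every member with fewer than three friends in $S$ is sad. Five agents cannot be pairwise friends, so some $i\in S$ has three friends in $S$. Walk from $i$ in both directions along the path given by (P), stopping each time at the first agent with fewer than three friends in $S$. Both walks stay in $S$, because we only step from agents all of whose friends are in $S$. The two stopping points are sad, and they are not adjacent because the path is induced. This is a contradiction.

If $S$ induces a forest, then it has two non-adjacent members with at most one friend each in $S$. Both are sad, again a contradiction. ∎

Fix a satisfying assignment, and in each clause *choose* the tail of one true occurrence. Shift the ring indices so that the chosen tail has gate $c_0$. Let $\pi$ be the following perfect matching:

$$\begin{array}{ll}
\text{ring:}&\{c_1,c_2\},\{c_3,c_4\},\{c_5,c_6\},\{c_7,c_8\};\\
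\text{chosen tail:}&\{c_0,t_1\},\{t_2,t_3\},\dots,\{t_L,z\};\\
\text{other tails:}&\{t_1,t_2\},\{t_3,t_4\},\dots,\{t_{L-1},t_L\}.
\end{array}$$

Define *heights* by $h(c_p)=p-9$ for $0\le p\le8$, $h(t_p)=p$, and $h(z)=L+1$.

**Lemma 2.** *Suppose that $i$ prefers a friend $j$ to her partner in $\pi$, and that $j$ is not a sink. Then $j$ prefers her own partner $j'$ to $i$, and $h(j')>h(i)$.*

*Proof.* Agent $i$ is not a sink, and $j$ is her successor or her third friend.

Let $j$ be the successor, so that $i$ is the last choice of $j$ among her friends. If $i=c_8$, then $j'$ is the chosen $t_1$, which is higher than $i$. Otherwise the displayed pairs show that $j'$ is the successor of $j$, and $h(j')=h(i)+2$.

Let $j$ be the third friend, so that $i$ is paired with her predecessor. If $i$ is a gate, then $i\neq c_0$, and $j$ begins an unchosen tail. Otherwise $ij$ is a link. Then $i$ has odd position and so lies on a chosen tail, which means that the tail of $j$ belongs to a false literal. In both cases $j$ has odd position on an unchosen tail, and $h(j)\ge h(i)$. Hence $j'$ is the successor of $j$, who is her first choice and is higher than $i$. ∎

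We show that $\pi$ is SNS. Suppose that $H$ reaches $\pi'$ and that all members of $H$ gain. By (1), agents who are sad in $\pi'$ lie outside $H$. If two of them share a coalition of $\pi'$, they were therefore together in $\pi$, and are friends. The graph has no cycle of length at most 4, so Lemma 1 shows that every coalition of $\pi'$ has size at most 2.

Take $i\in H$ of greatest height. She is not sad, so $\pi'(i)=\{i,j\}$ for a friend $j$ whom she prefers to her old partner. Now $j$ has been separated from her old partner $j'$, so $j\in H$ or $j'\in H$. If $j$ is a sink, then both had a first choice in $\pi$ and neither gains. Otherwise Lemma 2 says that $j$ loses and that $j'$ is higher than $i$. In both cases neither is in $H$, a contradiction.

### Stable ⇒ Satisfiable

Let $\sigma$ be a partition in the core, with coalitions of any size. It has the following property, since otherwise an agent and her successor would block by (1).

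**(∗)** If an agent is sad or is paired with her predecessor, then her successor is not sad.

Here "paired" means that the two agents form a coalition by themselves. Call a tail *active* if each of $t_3,t_5,\dots,t_{L-1}$ is paired with her predecessor.

**Lemma 3.** *If a partition $\sigma$ satisfies (∗), then every gadget has an active tail.*

*Proof.* Call a ring or tail agent *low* if her coalition contains none of her friends except possibly her predecessor. A low agent is sad or is paired with her predecessor. Hence

$$\text{the successor of a low agent is in a different coalition and is not sad.}\tag{2}$$

We first show that one of the gadget's three agents $t_1$ is low. Suppose not, so that each $t_1$ shares a coalition with her $t_2$.

Assume that some $c_p$ is low, and let $S=\sigma(c_{p+1})$. By (2), $c_{p+1}$ has one or two friends in $S$. If she has one, then $|S|=2$, so $S$ contains no $t_1$ and equals $\{c_{p+1},c_{p+2}\}$. If she has two, then she is a gate and $|S|\le4$, so $S=\{c_{p+1},c_{p+2},t_1,t_2\}$. Either way, $c_{p+1}$ is not low and $c_{p+2}$ is low. Repeating this step shows that $c_{p+10}=c_{p+1}$ is low, which is absurd.

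So no ring agent is low. Then $\sigma(c_1)$ contains $c_2$ and $c_3$, and it also contains $c_4,c_5$ or $t_1,t_2$. It has at least five members, so $c_1$ and $c_2$ are both sad, contrary to (∗).

Now take a tail whose $t_1$ is low. If $t_p$ is low for an odd $p\le L-3$, then (2) forces $t_{p+1}$ to be paired with her only other friend, $t_{p+2}$, who is therefore low. By induction, the tail is active. ∎

Pick an active tail in each gadget. No two of them are linked: both ends of such a link would be paired with their predecessors, and together they would block. The corresponding literals can therefore all be made true, and $\varphi$ is satisfiable.

Thus a satisfiable formula gives a game with an SNS partition, and an unsatisfiable formula gives a game with empty core. Since SNS ⇒ SIS ⇒ CR, Theorem 1 follows. ∎

## 6 Applications

Any class that meets the hypotheses of one of the original theorems meets those of its counterpart here. We add two consequences for SNS, corresponding to entries left blank in Table 1 of Peters and Elkind [2015]. For both, it suffices to realize the orderings of Section 5. Let each agent value herself and her enemies at 0, and her friends at 9, 10 or 11 in accordance with her ranking.

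**Social Fractional Hedonic Games.** Here values are non-negative, and an agent's utility is the mean of her values for the members of her coalition. A pair with a friend gives at least $9/2$, while a sad agent gets at most $\max(11/3,\,22/5)<9/2$. The game is consistent on pairs and satisfies (1), so SNS-EXISTENCE is NP-hard.

**Median Games.** Here utility is the median value, with the two middle values averaged in coalitions of even size. A pair with a friend gives half that friend's value, while a sad agent gets 0. Again SNS-EXISTENCE is NP-hard.

## 7 Conclusions

One clause gadget, with local changes, suffices for all three hardness theorems of Peters and Elkind. Much of the saving in Theorems 1 and 3 comes from leaving nobody alone in the intended partition, which makes weak toxicity effective against every deviator. The construction has two costs, neither of which affects the statements. The number of agents can be cubic rather than linear in the number of clauses, and the ties used for Theorem 1 have size three rather than two. We do not know whether weak {2-1}-toxicity can be dropped from the last part of Theorem 3.

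## A Proof of Theorem 2

Both problems are in NP, as there are only polynomially many individual moves to check.

Modify the construction of Section 5 by subdividing each link with a new agent, its *guard*. Both ends of the link rank the guard first, above their successors. Guards and sinks rank their friends in any strict order. Every cycle now has length at least 8, and no two agents of degree 3 are adjacent.

Every IR partition consists of singletons and pairs of friends. Indeed, strict {0-1}-toxicity excludes pairs of enemies. In a coalition $S$ with $|S|\ge3$, strict {0-1, 1-1}-toxicity forces every member to have at least two friends, so $S$ contains a cycle and $|S|\ge8$. Some agent on this cycle has degree 2. She has two friends and at least five enemies in $S$, so she would prefer to be alone.

**Satisfiable ⇒ Stable.** Start from the matching $\pi$. Every guard $g$ has a friend $t_p$ on an unchosen tail, with $p$ odd and $p\le L-3$. Pick one, and replace $\{t_p,t_{p+1}\}$ by $\{t_p,g\}$ and $\{t_{p+1}\}$.

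The resulting partition is IR. Since the graph has no triangles, toxicity implies that an agent can gain only by joining a friend who is alone. The only agents who are alone are the displaced agents $t_{p+1}$. The friends of such an agent are $t_p$, who has her first choice, and $t_{p+2}$, who is paired with her successor or her guard and ranks $t_{p+1}$ lower. So the partition is NS.

**Stable ⇒ Satisfiable.** An IS partition is IR, so its sad agents are exactly those who are alone. They welcome any friend, and so (∗) holds. The proof of Lemma 3 uses neither preferences nor links, and applies unchanged.

If two active tails were in conflict, both friends of their guard would be paired with their predecessors. The guard would then be alone, and either friend would gain by joining her and would be welcome. So the active tails give a satisfying assignment. ∎

**Remark.** Peters and Elkind also prove the NS statement with strict *bipartite* orderings, not necessarily mutual, in place of strict mutual ones. To obtain this, replace each ring by a single agent $c$, who is the gate of all three tails and ranks their first agents strictly. Add a *stalker*, whose only friend is $c$ and who is nobody's friend. Gates, guards and tail agents of even position form one side of a bipartition.

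In an IR partition the stalker is alone, because the only other coalition she accepts is the pair with $c$, which $c$ rejects. The remaining agents form singletons and pairs of friends as before. In an NS partition $c$ cannot be alone, so some $t_1$ is low, and the last paragraph of the proof of Lemma 3 gives an active tail. Conversely, the partition above remains NS when the ring pairs are removed and the stalkers are left alone.

## B Proof of Theorem 3

Return to the construction of Section 5. On every tail, delete the edge $t_Lz$ and add three agents $a,b,d$, with rankings

$$t_L:\ a>b>t_{L-1},\qquad a:\ b>t_L>d,\qquad b:\ a>d>t_L,\qquad d:\ a>b>z.$$

The sink ranks her three new friends $d$ in any strict order, and $t_L$ no longer has a successor. All orderings are now strict and mutual, with at most three friends per agent. We call $\{t_L,a,b,d\}$ a *diamond*, with *tips* $t_L$ and $d$. It contains the two triangles $\{a,b,t_L\}$ and $\{a,b,d\}$.

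Every cycle of length at most 4 lies in a diamond. Property (P) still holds. For sinks and members of diamonds, use the path

$$t_{L-1},\ t_L,\ a,\ d,\ z,\ d',\ a',\ t'_L,\ t'_{L-1}$$

through two diamonds of a gadget, with $b$ in place of $a$ if needed.

An agent $i$ whose friends are $j>_ik>_i\ell$ has $\{i,j,k\}\succ_i\{i,j,\ell\}\succ_i\{i,j\}$, by monotonicity and triangle-appreciation. Together with (1), this gives two facts.

**(T1)** Each member of a triangle prefers it to every coalition of size at most 2.

**(T2)** Agents $a$ and $b$ have opposite strict preferences between the two triangles of their diamond.

**Satisfiable ⇒ Stable.** Obtain $\tau$ from $\pi$ as follows. On each chosen tail, replace $\{t_L,z\}$ by $\{a,b,t_L\}$ and $\{d,z\}$. On each other tail, add $\{a,b,d\}$. By (1) and (T1), a sad agent is always worse off than in $\tau$.

If an agent of type $t_L$, $d$ or $z$ is in a pair of $\tau$, then all her other friends are in triangles of $\tau$. Every other agent in a pair has the same ranking of friends and the same partner as in Section 5. Lemma 2 therefore gives:

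**(T3)** Let $i$ and $j$ be friends who both lie in pairs of $\tau$. If $i$ prefers $j$ to her partner, then $j$ prefers her own partner $j'$ to $i$, and $h(j')>h(i)$.

*The partition $\tau$ is SCR.* Let $S$ be a non-empty coalition in which nobody is worse off than in $\tau$. It has no sad member, so $2\le|S|\le4$ by Lemma 1.

- If $|S|=4$, then every member has at least two friends in $S$, so $S$ contains a four-cycle and is a diamond. The tip whose triangle is in $\tau$ is worse off by intolerance in triangles, a contradiction.
- If $|S|=3$, then $S$ is a triangle, and $S\in\tau$ by (T2).
- If $|S|=2$, then its members are friends, and both lie in pairs of $\tau$ by (T1). Strictness and (T3) give $S\in\tau$.

Hence nobody in $S$ gains.

*With weak {2-1}-toxicity, $\tau$ is SSNS.* Suppose that $H$ reaches $\tau'$ and that no member of $H$ loses. Call an agent who is worse off in $\tau'$ a *loser*. Losers are outside $H$, so two losers are together in $\tau'$ exactly when they are together in $\tau$. In particular, losers who share a coalition are friends.

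By Lemma 1, each coalition of $\tau'$ has size at most 4, and those of size 3 are triangles. A coalition of size 4 would contain two mutual enemies. Each would have at most two friends and at least one enemy there, so both would be losers by toxicity. Thus $\tau'$ consists of singletons, pairs and triangles.

Suppose that a triangle $T\in\tau$ is missing from $\tau'$. Its tip lies in no other triangle, and so is a loser by (T1). If the other triangle of the diamond is in $\tau'$, then by (T2) one of $a,b$ is a loser, and she has been separated from that tip. Otherwise all three members of $T$ are losers, and they are no longer all together. Both cases are impossible. Since $\tau$ has one triangle in each diamond, $\tau$ and $\tau'$ have the same triangles.

Now let $i\in H$ have $\tau'(i)\ne\tau(i)$. She is not sad, so $\tau'(i)=\{i,j\}$ for a friend $j$, and both lie in pairs of $\tau$. By strictness, $i$ prefers $j$ to her old partner. By (T3), $j$ is a loser. Her old partner $j'$ has been separated from her, and so belongs to $H$. Thus $j'$ is another member of $H$ whose coalition has changed, and $h(j')>h(i)$. This cannot be repeated forever, so no such $i$ exists and nobody in $H$ gains.

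**Stable ⇒ Satisfiable.** Each of the five stability notions in the theorem implies CR. The argument of Section 5 uses (∗) only for ring agents and for tail agents of position at most $L-3$, and it never uses the friends or preferences of $t_L$ or $z$. It therefore applies unchanged and shows that $\varphi$ is satisfiable. ∎
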